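# Taking Generative Auto-bidding Safely to the Optimum with Tangent Evaluation and Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative auto-bidding learns a cost planner from the logs of one production policy. Recent work moves the planner beyond those logs with a learned reward evaluator, but its sub-optimality bound does not vanish with more data. We prove that in second-price auctions, daily retraining can reach the globally optimal policy at almost no risk. Our deterministic method, **TAPS** (*Tangent-evAluated Policy Search*), scores plans with the tangent lines that the logged bid multipliers reveal. It needs only that one of $N$ candidate value functions be optimal. With an exact controller, its regret over $K$ days against the best of all policies is $O(\sqrt{K\log(NK/\varepsilon)})$, and on every market sequence it never trails the production planner by more than $\varepsilon$ in total. With one fixed multiplier per step, both guarantees lose $2\sqrt\ell$ per day, where $\ell$ is the largest budget share that a step can cost. The regret bounds are minimax optimal, do not depend on the horizon, and need no data coverage. In contrast, we prove that a planner trained only on costs and rewards cannot combine bounded shortfall with sublinear regret.

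## 1 Introduction

An auto-bidder spends an advertiser's daily budget across a stream of auctions by adjusting a bid multiplier. Mistakes cost real money, so platforms avoid live experimentation and train on logs, which often come from a single deterministic policy (Mou et al., 2022; 2025).

General reinforcement learning (RL) theory offers little hope here. Having the optimal value function in the model class does not make online RL tractable (Weisz et al., 2021). Offline, it is insufficient even when the data cover the state space (Foster et al., 2022). Safety is also expensive: a bandit algorithm that keeps its loss against a default action bounded must suffer linear regret against another action (Lattimore, 2015).

Generative auto-bidding plans a trajectory of costs and lets a controller realize it (Guo et al., 2024). AIGB-Pearl (Mou et al., 2025) improves such a planner against an evaluator fitted to logged rewards. Since the evaluator is reliable only near the data, the planner is confined there, and it can remain far from optimal.

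This leaves the main question open: *can a planner that learns only from its own logs reach the optimal policy without falling behind the production planner it replaces?*

We show that it can. The logs already contain a quantity that trajectory evaluators discard. In a second-price auction, the inverse multiplier is the slope of value with respect to cost, so each log entry gives a tangent line to the unseen market. These lines can badly overestimate a distant plan. However, they never underestimate the optimal policy on average, and they are exact on the executed plan. We prove that these two properties suffice.

We make four contributions.

1. We construct an evaluator that needs no training and is optimistic about the optimal policy, whichever policy produced the logs (Theorem 1).
2. We prove pathwise safety together with horizon-free regret against the best of all policies (Theorem 3), and give matching lower bounds (Theorem 5).
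3. We prove that no method trained only on costs and rewards has such a guarantee (Theorem 6).
4. We give a polynomial-time algorithm for linear models (Theorem 4) and an extension to ROI constraints (Theorem 7).

## 2 Preliminaries

### 2.1 Problem Statement

An advertiser bids for $K$ days, each with $T$ steps and a fresh budget. In each step, impressions arrive with values $v_i\ge0$ and market prices $p_i>0$ that do not depend on its bids. We choose units so that the budget is $1$ and $v_i\le p_i$. For budget $B$ and maximum return on investment (ROI) $R_m$, all values and losses scale by $BR_m$.

Bidding $av_i$ wins the impressions with $v_i/p_i\ge\lambda\triangleq1/a$. We call $\lambda\in[0,1]$ the *threshold*. The *landscape* $f_t(x)$ is the largest value that a cost of at most $x$ buys in step $t$ when impressions may be split. It is concave, nondecreasing, 1-Lipschitz and eventually constant.

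The advertiser observes *contexts* $z_0,\dots,z_T$, such as traffic statistics, which its bids do not affect. Days are i.i.d. Within a day, contexts and impressions have an arbitrary unknown joint law. We write $\mathbb E_t$ for expectation given everything through step $t$, including impressions the advertiser never saw.

**Execution Models.** We treat two models together.

- In the *fixed-multiplier model*, as in Mou et al. (2025), one threshold is chosen before $z_t$ and the impressions of step $t$ appear. Impressions are indivisible, and one that cannot be paid for is lost. The prices in a step sum to at most $\ell\le1$.
- In the *clearing model*, the advertiser sees $z_t$ and submits a *schedule*, which is a set of pairs $(\lambda,c)$. An exact controller executes a pair for which $\lambda$ is a supergradient of $f_t$ at $c$, written $\lambda\in\partial f_t(c)$. This costs $c$ and earns $f_t(c)$. Hitting a planned cost $x$ is the special case $\{(\lambda,c):c=x\}$. Here we set $\ell=1$.

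Apart from contexts, the log holds only the threshold, cost and reward $(\lambda_t,c_t,r_t)$ of each step. A skipped step is logged as $(1,0,0)$.

**Objective.** Let $y=\sum_t r_t$ be a day's value. Let $J^*$ be the best expected value of a policy that knows the market law and sees all past impressions (and, in the clearing model, $f_t$ itself). The regret is
$$\mathrm{Reg}_K\triangleq KJ^*-\mathbb E\sum_{k\le K}y_k .$$

### 2.2 Value-based Methods

Let $V^*_t(b)$ be the optimal expected value earned after step $t$ with remaining budget $b$, so that $J^*=\mathbb EV_0^*(1)$. Only budgets $b\in[\max\{0,1-t\ell\},1]$ matter, and we define value functions on that range.

**Definition 1 (Soundness and Critics).** A sequence of bounded adapted functions $V_0,\dots,V_T$ with $V_T=0$ is *sound* if, for all $t$ and $b$,
$$V_{t-1}(b)\le\mathbb E_{t-1}\Big[\max_{0\le x\le\min\{\ell,b\}}f_t(x)+V_t(b-x)\Big].$$
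A *critic* is a sequence with $V_T=0$ in which each $V_t$ is a known bounded function of $z_{0:t}$ and $b$.

The value function of any policy is sound, because the policy pays some feasible $x$ in step $t$ and earns at most $f_t(x)$. In particular, $V^*$ is sound.

The learner is given critics $V^1,\dots,V^N$. In the clearing model they are continuous and concave in $b$, as $V^*$ is. Throughout, we take maxima to be attained and choose maximizers measurably.

**Assumption 1 (Realizability).** One of the critics equals $V^*$.

Thus the contexts determine the optimal value, and the class contains it. The other critics may be arbitrarily wrong.

### 2.3 Generative Auto-bidding Methods

A *plan* is an adapted cost sequence $x$ with $0\le x_t\le\ell$ and $\sum_tx_t\le1$. We start from an *incumbent* plan $x^0$ computed from the contexts, for example by a generative model cloned from offline data. Perfectly executed, it earns $y^0\triangleq\sum_tf_t(x^0_t)$. The learner does not observe this value.

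**Definition 2 (Safety).** A learner is *$\varepsilon$-safe* if $\sum_{j\le k}y_j\ge\sum_{j\le k}y_j^0-\varepsilon$ for every $k\le K$ and every sequence of contexts and impressions.

## 3 Method

TAPS keeps the evaluator, planner and controller of AIGB-Pearl as separate components. Section 3.1 constructs the evaluator, and Section 3.2 gives the planner, the controller and the main bound. Section 3.3 addresses computation.

### 3.1 Tangent Evaluator

A threshold $\lambda_t$ wins exactly the impressions with $v_i-\lambda_tp_i\ge0$. No other purchase has a larger value minus $\lambda_t$ times cost. Hence, if no impression is lost for lack of budget,
$$f_t(x)\le r_t+\lambda_t(x-c_t)\qquad\text{for all }x\ge0.\tag{1}$$
Eq. 1 also holds in the clearing model and for skipped steps. We define the *tangent evaluator* of a logged day by
$$\hat y(x)\triangleq\sum_{t=1}^T\big[r_t+\lambda_t(x_t-c_t)\big].\tag{2}$$

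To score the optimal policy, we would need to know what it would have spent. That depends on the unseen landscapes. We therefore let each critic act as though the tangent lines were the real market.

**Definition 3 (Replay).** The *replay* of a critic $V$ is the plan defined by $\beta_0=1$ and
$$x_t\in\operatorname*{arg\,max}_{0\le x\le\min\{\ell,\beta_{t-1}\}}\ \lambda_tx+V_t(\beta_{t-1}-x),\qquad\beta_t=\beta_{t-1}-x_t.\tag{3}$$

The replay may buy supply that does not exist, and its budget path may be far from any real one. An arbitrary policy can be harmed by this fictitious supply, for instance by wasting its budget early. A sound critic cannot.

**Theorem 1 (Optimism of the Evaluator).** *Consider any logging policy whose logs satisfy Eq. 1.*

*(a) Every plan satisfies $\hat y(x)\ge\sum_tf_t(x_t)$.*

*(b) If a critic is within $\alpha$ of a sound $V^\circ$ in the supremum norm, its replay satisfies $\mathbb E\hat y(x)\ge\mathbb EV_0^\circ(1)-2T\alpha$.*

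See Appendix B.1 for the proof.

**Remark 1.** *Let $x^i$ be the replay of $V^i$. Under Assumption 1, the sub-optimality of the logging policy is at most $\max_i\mathbb E[\hat y(x^i)-y]$. This certificate can be estimated from a static dataset, even one collected by a deterministic policy.*

### 3.2 Safe Policy Search

The planner follows a weighted average of the incumbent and the replays. Each critic holds a *credit* $W_i$ that sets its weight. The credits start with total $\varepsilon$, and this total grows only through gains over the incumbent.

> **Algorithm 1 (TAPS).** Set $L=\ln(N(1+K/\varepsilon))$, $\eta=\min\{\tfrac12,\sqrt{L/K}\}$ and $W_i=\varepsilon/N$. On each day:
>
> 1. Set $q_0=(1+\eta\sum_iW_i)^{-1}$ and $q_i=\eta W_iq_0$ for $i\ge1$.
> 2. Compute the replays $x^i$ as the thresholds are logged, and let the controller track $\bar x=\sum_{i=0}^Nq_ix^i$.
> 3. Update $W_i\leftarrow W_i\big(1+\eta[\hat y(x^i)-\hat y(\bar x)]\big)$.

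The rewards cancel in step 3, so TAPS never reads them.

**Clearing Controller.** The replays depend on the threshold, which in turn depends on the amount spent. A schedule resolves this circularity. Let $X^i_t(\lambda)$ be the set of maximizers in Eq. 3 at threshold $\lambda$, and let $X_t^0(\lambda)=\{x^0_t\}$. Submit the schedule $c\in\sum_iq_iX_t^i(\lambda)$. Then choose $x_t^i\in X^i_t(\lambda_t)$ so that $\bar x_t=c_t$.

**Fixed-multiplier Controller.** Start each day at $\lambda_1=\frac12$ and set
$$\lambda_{t+1}=\operatorname{clip}_{[0,1]}\big(\lambda_t+(c_t-\bar x_t)/\sqrt{8\ell}\big).$$
Once the remaining budget is below $\ell$, skip all further steps.

**Theorem 2 (Accuracy on the Tracked Plan).** *Both controllers are well defined, respect the budget, and produce logs satisfying Eq. 1. On every day, $\hat y(\bar x)\le y+e$, where $e=0$ in the clearing model and $e=2\sqrt\ell$ in the fixed-multiplier model.*

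See Appendix B.2 for the proof.

#### 3.2.1 Safety and Sub-optimality Bound

**Theorem 3 (Safe Convergence to the Optimum).** *For any $\varepsilon>0$, TAPS satisfies the following.*

*(a) For any critics, every market sequence and every $k\le K$,*
$$\sum_{j\le k}y_j\ \ge\ \sum_{j\le k}y_j^0-\varepsilon-ke.$$

*(b) Under Assumption 1,*
$$\mathrm{Reg}_K\ \le\ 2\sqrt{K\ln\big(N(1+K/\varepsilon)\big)}+Ke.$$

*(c) More generally, suppose some critic is within $\alpha$ of the value function of a policy $\pi$. Then the regret against $\pi$ is at most the bound in (b) plus $2KT\alpha$.*

See Appendix B.3 for the proof.

**Discussion of the Bound.** In the clearing model, take $\varepsilon=1/K$. The total loss against the incumbent never exceeds $1/K$, even if every critic is wrong. If one critic is right, the regret is $O(\sqrt{K\log(NK)})$, however poor the incumbent is and however long the day.

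In that model, TAPS uses a critic only through its schedule, and the schedule of $V^*$ is an optimal policy. A class of schedules containing this policy is therefore enough.

Part (c) handles infinite classes. Suppose the critics form a network with $d$ parameters in the unit ball, $G$-Lipschitz in those parameters, that can represent $V^*$. A net at accuracy $\alpha=1/(TK)$ has $\ln N\le d\ln(1+2GTK)$, which gives regret $\tilde O(\sqrt{dK})+Ke$.

The fixed-multiplier term is small only when the multiplier is updated often. If it is updated after every impression, $\ell$ is the largest price divided by the budget.

### 3.3 Polynomial-time Algorithm Design

The running time of TAPS is proportional to $N$. For linear models, a different algorithm avoids this cost by simply predicting its own next threshold.

We work in the clearing model with $T\ge2$, and define $V_t^*$ for all $b\ge0$. For $1\le t<T$, suppose that $V^*_t$ is differentiable at every $b\in[0,1]$, with derivative
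$$g_t^*(b)=1+\langle\theta_t^*,\phi_t(b)\rangle.\tag{4}$$
The known features $\phi_t(b)\in\mathbb R^d$ may depend on $z_{0:t}$. They are continuous in $b$, with $\|\phi_t(b)\|\le1$ and $\phi_t(0)=0$. The last condition says that the optimal threshold tends to $1$ as the budget runs out. Also, $\|\theta^*_t\|\le S$ for a known $S\ge1$.

> **Algorithm 2.** Start with $\theta_t=0$ and $A_t=I$, and write $g_t(b)=1+\langle\theta_t,\phi_t(b)\rangle$. Let $b_t$ be the budget left after step $t$. On each day:
>
> 1. For $t<T$, submit the schedule $\lambda=\operatorname{clip}_{[0,1]}g_t(b_{t-1}-c)$ with $0\le c\le b_{t-1}$. At step $T$, spend the rest.
> 2. For $t<T$, put $\phi=\phi_t(b_t)$ and $\delta_t=\lambda_{t+1}-g_t(b_t)$, and add $\phi\phi^\top$ to $A_t$.
> 3. Replace $\theta_t$ by the projection of $\theta_t+T\delta_tA_t^{-1}\phi$ onto $\{\|\theta\|\le S\}$ in the norm $\|\cdot\|_{A_t}$.

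**Theorem 4 (Greedy Learning under Linear Realizability).** *Under Eq. 4, Algorithm 2 has $\mathrm{Reg}_K\le4ST^2\sqrt{dK\ln(1+K)}$.*

See Appendix B.4 for the proof. The algorithm is purely greedy, with no exploration bonus or randomization. It gives up the safety and horizon independence of TAPS.

## 4 Lower Bounds

We address two research questions (**RQ**s). (1) Could another algorithm, perhaps one that explores, improve on Theorem 3? (2) Could an evaluator trained on rewards replace the tangent evaluator?

### 4.1 Minimax Optimality

**To answer RQ(1):** No. The following bounds hold even for randomized learners that are shown all impressions after each step.

**Theorem 5 (Matching Lower Bounds).** *There is a universal $c_0>0$ such that, for $N\ge2$, every learner has the following worst-case regret over instances satisfying Assumption 1.*

*(a) In the clearing model, it is at least $c_0\min\{K,\sqrt{K\ln N}\}$.*

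*(b) In the clearing model, if the learner is $\varepsilon$-safe with $\varepsilon\le1$, it is at least $c_0\min\{K,\sqrt{K\ln(NK/\varepsilon)}\}$.*

*(c) In the fixed-multiplier model with $1/\ell$ an integer, it is at least $c_0\big(K\sqrt\ell+\min\{K,\sqrt{K\ln N}\}\big)$.*

See Appendix B.5 for the proof. TAPS matches (b), and with $\varepsilon=K$ it matches (a) and (c).

### 4.2 Necessity of the Logged Thresholds

**To answer RQ(2):** No. Call a learner in the clearing model *reward-based* if it chooses costs, has them executed exactly, and learns from contexts, costs and rewards but not thresholds. Repeatedly retraining an evaluator and a planner as in AIGB-Pearl is an example.

**Theorem 6 (Limit of Reward-based Evaluators).** *For every $\Delta\ge1$ there are an incumbent and two markets with $T=2$ such that the following holds. Give a reward-based learner any number of the incumbent's logged days. If $\mathbb E\sum_{k\le K}(y_k^0-y_k)\le\Delta$ in the first market, then in the second*
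$$\mathrm{Reg}_K\ge\frac{K}{7000\,\Delta}-\Delta.$$

See Appendix B.6 for the proof. A bounded shortfall thus forces linear regret. On the same markets, TAPS with two critics has shortfall at most $1/K$ and regret $O(\sqrt{K\log K})$.

The proof also shows that redeployment is necessary. A static dataset cannot distinguish the two markets even if it includes thresholds.

## 5 Conclusions

In second-price auto-bidding, logged multipliers make safe convergence to the global optimum possible under realizability alone. The optimal rate does not depend on the horizon, and safety costs only a logarithmic term.

These results are theoretical and assume that bids do not change future prices. We do not know whether a polynomial-time method can match TAPS on large classes.

## A Related Works

### A.1 Auto-bidding and Budget Pacing

Mou et al. (2025) bound evaluator bias on both sides, using a Lipschitz constant derived from the maximum ROI. Eq. 1 is a one-sided counterpart with the logged slope. Yao et al. (2026) expand a narrow dataset over repeated rounds, and their analysis assumes that the expansion direction is aligned with the optimum.

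Pacing theory has treated tracking a spending target (Balseiro and Gur, 2019), learning a target from full samples of independent auctions (Balseiro et al., 2023), and competing with experts that stay near a target (Braverman et al., 2026).

Guarantees against the optimal dynamic policy have relied on other resources. These include a single item with independent values (Jin et al., 2024; Wang, 2026), a confidence-bound oracle (Cheung and Li, 2025), and a market simulator (Cetin et al., 2025). Hindsight learning (Sinclair et al., 2023) uses fully observed exogenous inputs. Our learner sees one point of each landscape.

### A.2 Sources of the Techniques

Eq. 1 is the standard consequence of truthfulness. Reading exact gradients from censored data is familiar in inventory control (Huh and Rusmevichientong, 2009), where it supports comparison with known decisions. Our comparator's decisions are unobserved, and the replay of Definition 3 is the new step that handles them. Its analysis is related to the strong monotonicity of Guo et al. (2021).

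The credit update is a variant of the methods of Even-Dar et al. (2008) and Sani et al. (2014), viewed as betting (Orabona and Pál, 2016). The fixed-multiplier controller is dual descent (Balseiro and Gur, 2019).

Nascimento and Powell (2009) showed that greedy learning of concave value functions converges asymptotically with lookup tables. Theorem 4 gives a finite-time guarantee with function approximation, using the Newton step of Hazan et al. (2007). Theorems 5(b) and 6 adapt trade-offs found by Streeter and McMahan (2012) and Lattimore (2015), respectively.

## B Theoretical Proofs

### B.1 Proof of Theorem 1

Part (a) is Eq. 1 summed over $t$.

For (b), the replay cost $x_t$ maximizes $\lambda_tx+V^\circ_t(\beta_{t-1}-x)$ up to an error of $2\alpha$. By Eq. 1, every $x\in[0,\min\{\ell,\beta_{t-1}\}]$ therefore satisfies
$$f_t(x)+V^\circ_t(\beta_{t-1}-x)\le r_t+\lambda_t(x_t-c_t)+V_t^\circ(\beta_t)+2\alpha.$$
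The budget $\beta_{t-1}$ is determined by the end of step $t-1$. Applying soundness at $b=\beta_{t-1}$ gives
$$\mathbb EV^\circ_{t-1}(\beta_{t-1})\le\mathbb E\big[r_t+\lambda_t(x_t-c_t)\big]+\mathbb EV_t^\circ(\beta_t)+2\alpha.$$
Sum over $t$, using $\beta_0=1$ and $V_T^\circ=0$. ∎

### B.2 Proof of Theorem 2

By Eq. 2, $\hat y(\bar x)-y=\sum_t\lambda_t(\bar x_t-c_t)$.

**Clearing Model.** Choose $M\ge1$ beyond which $f_t$ is constant. Define
$$Y(\lambda)=\operatorname*{arg\,max}_{c\in[0,M]}\ f_t(c)-\lambda c,\qquad X(\lambda)=\sum_iq_iX_t^i(\lambda).$$
By concavity and continuity, both maps have closed graphs, and their values are nonempty compact intervals.

The sets $\{\lambda:\max Y(\lambda)\ge\min X(\lambda)\}$ and $\{\lambda:\min Y(\lambda)\le\max X(\lambda)\}$ are thus closed, and they cover $[0,1]$. The first contains $0$ because $M\in Y(0)$. The second contains $1$ because $0\in Y(1)$. By connectedness they share a point, and there $X$ and $Y$ intersect. So the schedule can be executed.

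For any executed pair, we can choose the replay costs so that $\bar x_t=c_t$. Hence $\hat y(\bar x)=y$. The budget is respected because $\bar x$ is an average of plans.

**Fixed-multiplier Model.** The controller bids only when at least $\ell$ remains. It therefore never loses an impression for lack of budget, and Eq. 1 holds.

Let $\tau$ be the last step in which it bids, and put $\rho=(8\ell)^{-1/2}$. Since $\bar x_t,c_t\in[0,\ell]$, we have $\sum_t(\bar x_t-c_t)^2\le\ell\sum_t(\bar x_t+c_t)\le2\ell$.

Fix $\mu\in\{0,1\}$. Clipping does not increase the distance to $\mu$. Expanding the squared distance of each update from $\mu$ and telescoping gives
$$\sum_{t\le\tau}(\lambda_t-\mu)(\bar x_t-c_t)\le\frac1{8\rho}+\rho\ell=\sqrt{\ell/2}.$$

If $\tau=T$, take $\mu=0$. Otherwise take $\mu=1$. Skipped steps have $\lambda_t=1$, so the sum extends to $T$ without changing. In this case $\sum_tc_t>1-\ell$, so $\sum_t(\bar x_t-c_t)\le\ell$. Either way,
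$$\hat y(\bar x)-y\le\sqrt{\ell/2}+\ell\le2\sqrt\ell.\qquad∎$$

### B.3 Proof of Theorem 3

On day $k$, put $u_{k,i}=\hat y_k(x^i)-\hat y_k(\bar x)$ for $0\le i\le N$. Every plan has $\sum_t\lambda_tx_t\in[0,1]$, so $|u_{k,i}|\le1$. Since $\eta\le\frac12$, all credits stay positive.

The evaluator is affine, so $\sum_iq_iu_{k,i}=0$. Dividing by $q_0$ gives $\sum_{i\ge1}\eta W_iu_{k,i}=-u_{k,0}$. The left side is the day's change in total credit. After day $k$, therefore,
$$\sum_{i\ge1}W_i=\varepsilon-\sum_{j\le k}u_{j,0}.\tag{5}$$

**(a)** Positivity and Eq. 5 give $\sum_{j\le k}u_{j,0}\le\varepsilon$. By Theorems 2 and 1(a),
$$y_j\ge\hat y_j(x^0)-u_{j,0}-e\ge y^0_j-u_{j,0}-e.$$
Summing over $j\le k$ proves (a).

**(b) and (c).** By Eq. 5, each final credit is at most $\varepsilon+K$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$, every $i\ge1$ satisfies
$$\eta\sum_ku_{k,i}-\eta^2K\le\ln\frac{\varepsilon+K}{\varepsilon/N}=L.$$
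If $\eta=\sqrt{L/K}$, this gives $\sum_ku_{k,i}\le2\sqrt{KL}$. Otherwise $K<2\sqrt{KL}$, and the same bound is trivial. By Theorem 2,
$$\sum_ky_k\ge\sum_k\hat y_k(x^i)-2\sqrt{KL}-Ke.$$
Take $i$ to be the critic in the hypothesis. Conditionally on earlier days, TAPS is a logging policy whose logs satisfy Eq. 1. Apply Theorem 1(b) to each day and take expectations. ∎

### B.4 Proof of Theorem 4

**(1) The schedule can be executed.** The function $h(c)=\operatorname{clip}_{[0,1]}g_t(b_{t-1}-c)$ is continuous, and $h(b_{t-1})=1$. Take the infimum of the costs at which $h$ is at least the right derivative of $f_t$. At this cost, $h(c)\in\partial f_t(c)$.

Define $D_t=g_t^*(b_t)-g_t(b_t)$ for $1\le t<T$, and $D_T=0$. Since $g_t^*\in[0,1]$, we have $|g^*_t(b_t)-\lambda_t|\le|D_t|$. Also define
$$\bar V_t(b)=\max_{0\le c\le b}f_t(c)+V_t^*(b-c),\qquad\text{so that}\qquad V^*_{t-1}=\mathbb E_{t-1}\bar V_t.$$
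By backward induction, these functions are concave, nondecreasing and 1-Lipschitz.

**(2) Errors propagate along the learner's own trajectory.** We claim that, for $1\le t<T$ and $b_t>0$,
$$|g_t^*(b_t)-\mathbb E_t\lambda_{t+1}|\le\mathbb E_t|D_{t+1}|.\tag{6}$$
For $t=T-1$, the threshold $\lambda_T$ lies between the two one-sided derivatives of $f_T$ at $b_t$. Both have conditional mean $g^*_t(b_t)$, which proves the claim.

For $t<T-1$, let $\mu$ be the right derivative of $\bar V_{t+1}$ at $b_t$. By bounded convergence, $\mathbb E_t\mu=g_t^*(b_t)$. Let $c^*$ attain $\bar V_{t+1}(b_t)$. Since $\mu\in\partial\bar V_{t+1}(b_t)$, the pair $(c^*,b_t-c^*)$ maximizes $f_{t+1}(c)+V^*_{t+1}(b)-\mu(c+b)$ over $c,b\ge0$. Hence
$$\mu\in\partial f_{t+1}(c^*)\cap\partial V^*_{t+1}(b_t-c^*).$$
Monotonicity of supergradients leaves three cases.

- If $c_{t+1}<c^*$, then $\lambda_{t+1}\ge\mu\ge g^*_{t+1}(b_{t+1})$.
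- If $c_{t+1}>c^*$, both inequalities are reversed.
- If $c_{t+1}=c^*$, then $\mu=g^*_{t+1}(b_{t+1})$. When $b_{t+1}=0$, this follows from $1=g_{t+1}^*(0)\le\mu\le1$.

In every case $|\mu-\lambda_{t+1}|\le|D_{t+1}|$, which proves Eq. 6.

Now $\mathbb E_t\delta_t=D_t+\mathbb E_t\lambda_{t+1}-g_t^*(b_t)$, and $D_t=0$ when $b_t=0$. Therefore
$$\mathbb E[D_t\delta_t]\ge\mathbb E\big[D_t^2-|D_t||D_{t+1}|\big]\ge\tfrac12\mathbb E\big[D_t^2-D_{t+1}^2\big].\tag{7}$$

**(3) The Newton step.** Fix $t$, and use primes for quantities after a day's update. Since $D_t=\langle\theta_t^*-\theta_t,\phi\rangle$ and projection is nonexpansive,
$$\|\theta_t'-\theta^*_t\|^2_{A_t'}\le\|\theta_t-\theta_t^*\|^2_{A_t}+D_t^2-2TD_t\delta_t+T^2\delta_t^2\,\phi^\top (A_t')^{-1}\phi.$$
We have $|\delta_t|\le2S$. Also, $\phi^\top(A'_t)^{-1}\phi\le\ln(\det A_t'/\det A_t)$, which sums over the days to at most $d\ln(1+K)$.

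Let $a_t$ be the expected sum of $D_t^2$ over the $K$ days, and let $H=S^2d\ln(1+K)$. Summing and using Eq. 7 gives
$$T(a_t-a_{t+1})\le a_t+S^2+4T^2H\le a_t+5T^2H.$$
Thus $(1-1/T)a_t\le a_{t+1}+5TH$. Since $a_T=0$ and $(1-1/T)^{-(T-1)}<2.72$, we obtain $a_t\le14T^2H$.

**(4) The regret.** Telescoping gives
$$J^*-\mathbb Ey=\sum_t\mathbb E\big[\bar V_t(b_{t-1})-f_t(c_t)-V_t^*(b_t)\big].$$
The term $t=T$ is zero. For $t<T$, let $c^*$ attain $\bar V_t(b_{t-1})$. By concavity, the bracket is at most $(\lambda_t-g_t^*(b_t))(c^*-c_t)\le|D_t|$. Cauchy–Schwarz now yields $\mathrm{Reg}_K\le\sum_t\sqrt{Ka_t}\le4T^2\sqrt{KH}$. ∎

### B.5 Proof of Theorem 5

**(a)** Let $d=\lfloor\log_2N\rfloor$ and $\gamma=\frac16\min\{1,\sqrt{d/K}\}$. Markets are indexed by $s\in\{\pm1\}^d$, and $z_0$ is uniform on $\{1,\dots,d\}$.

The morning offers impressions of total price $1$ and ROI $\frac12$. The evening offers total price $1$ and ROI $\xi\sim\mathrm{Bernoulli}(\frac12+\gamma s_{z_0})$. An empty step between them reveals $\xi$ as a context. The critics are the $2^d$ optimal value functions.

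A learner that spends $m$ in the morning loses at least $\gamma m$ if $s_{z_0}=1$, and at least $\gamma(1-m)$ otherwise. Flipping one sign changes the law of the earlier days by a KL divergence of at most $16\gamma^2K/d\le4/9$. By Pinsker's inequality, the total variation distance is below $\frac12$.

Averaged over $s$, the daily regret is therefore at least $\gamma/4$. The total is at least $\min\{K,\sqrt{dK}\}/24$. Splitting the morning and the evening into $1/\ell$ steps each gives the same bound in the fixed-multiplier model.

**(b)** Use the same market with a single value of $z_0$, and let the incumbent spend everything in the morning. Write $\mathbb E^\gamma$ for expectation when $\xi$ has mean $\frac12+\gamma$. Safety implies that, on every sequence,
$$Z\triangleq\varepsilon+\sum_k(1-m_k)(\xi_k-\tfrac12)\ge0.$$
When $\gamma=0$, the sum is a martingale with bounded increments. So $\mathbb E^0Z=\varepsilon$, and Azuma's inequality gives $\mathbb E^0Z^4=O(K^2)$. By Hölder's inequality,
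$$\mathbb E^0Z^2\le(\mathbb E^0Z)^{2/3}(\mathbb E^0Z^4)^{1/3}=O\big((\varepsilon K)^{2/3}\big).$$

Now take $\gamma=\min\{\frac14,\sqrt{\ln(K/\varepsilon)/(24K)}\}$. The likelihood ratio has second moment $(1+4\gamma^2)^K\le(K/\varepsilon)^{1/6}$. By Cauchy–Schwarz, for a universal constant $C$,
$$\mathbb E^\gamma Z\le C(\varepsilon K)^{1/3}(K/\varepsilon)^{1/12}\le C\sqrt K.$$
The regret in this market is at least
$$\gamma\sum_k\mathbb E^\gamma m_k=\gamma K+\varepsilon-\mathbb E^\gamma Z\ge\gamma K-C\sqrt K.$$
By (a), the worst-case regret is also at least $\sqrt K/24$. It is hence at least $\gamma K/(1+24C)$. Combining this with (a) proves (b).

**(c)** It remains to prove the term $K\sqrt\ell$. Put $n=1/\ell$, $u=\ell/2$ and $\sigma=1/(2\lceil\sqrt{2n}\rceil)$. Let $m_j$ be a fair random walk from $\frac12$ with steps $\pm\sigma$, absorbed at $0$ and $1$. Call step $j\le n$ *active* if $0<m_{j-1}<1$. By Kolmogorov's inequality, the expected number of active steps is at least $n/2$.

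Before step $j$, the context shows $m_{j-1}$ and an independent uniform label $\omega_j$ from a set of size $2nK$. Markets are indexed by a map $h$ from labels to $\{0,1\}$. Inactive steps are empty. An active step may contain two impressions of price $u$: impression A with ROI $m_{j-1}+\sigma$, and impression B with ROI $m_{j-1}$. The table says when each appears, and gives the conditional mean of the gain $r_j-m_jc_j$.

| $h(\omega_j)$ | A appears | B appears | Gain, bidding for A | Gain, bidding for both |
|---|---|---|---|---|
| 0 | if the walk falls | if the walk rises | $u\sigma$ | $u\sigma/2$ |
| 1 | on an independent fair coin | if the walk falls | $u\sigma/2$ | $u\sigma$ |

Bidding for neither gains $0$. The day ends with $2n$ steps, each offering one impression of price $u$ and ROI $m_n$.

Since $m$ is a martingale, a policy earns at most $\frac12+\sum_{j\le n}\mathbb E[r_j-m_jc_j]$, with equality if it spends its remaining budget at the end. The same computation gives, for $j\le n$ and $b\ge1-j\ell$,
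$$V_j^*(b)=m_ju\lfloor b/u\rfloor+u\sigma\,\mathbb E_j[\text{number of active steps after }j].$$
Neither this expression nor the value in the final phase depends on $h$. One critic thus realizes all these markets.

Draw $h$ uniformly. Each label is new with conditional probability at least $\frac12$. At an active step with a new label, $h(\omega_j)$ is a fair bit independent of the learner's information, so the learner loses at least $u\sigma/4$. The daily regret is therefore at least
$$\frac n2\cdot\frac12\cdot\frac{u\sigma}4=\frac\sigma{32}\ge\frac{\sqrt\ell}{160}.\qquad∎$$

### B.6 Proof of Theorem 6

Let $\gamma=1/(60\Delta)$. Let $\xi$ have density $4(1-s)^3$ on $[0,1]$, so that $\mathbb E\xi=\frac15$. There are no informative contexts. For $c\in[0,1]$, define two markets, indexed by $-$ and $+$, by
$$f_1(c)=\frac c{10},\qquad f_2^\pm(c)=\xi G^\pm(c),\qquad G^\pm(c)=\min\{c,\tfrac12\}+(\tfrac12\pm\gamma)(c-\tfrac12)_+.$$
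The landscapes are constant beyond $1$, and the incumbent is $(\frac12,\frac12)$.

Put $w=(c_2-\frac12)_+$. A plan's expected value exceeds the incumbent's by at most $\pm\gamma w/5$, with equality if $c_2\ge\frac12$ and the budget is spent. The shortfall hypothesis in the market $-$ therefore gives
$$\mathbb E^-\sum_kw_k\le5\Delta/\gamma.$$
In the market $+$, the daily regret is at least $\gamma(\frac12-w)/5$.

Only the second reward is informative. Put $h=1-G^-(c_2)/G^+(c_2)$, with $h=0$ when $w=0$. Then $h\le\min\{\frac12,4\gamma w\}$. The variable $Q=\xi/(1-\xi)$ has $\mathbb EQ=\mathbb EQ^2=\frac13$. Hence the KL divergence of the law of $\xi G^-$ relative to that of $\xi G^+$ is
$$-\ln(1-h)-3\mathbb E\ln(1+hQ)\le(h+h^2)-\big(h-\tfrac12h^2\big)\le12\gamma^2w.$$
The incumbent's logged days have $w=0$ and contribute nothing. By the chain rule, the laws of the full transcript satisfy $\mathrm{KL}(P^-\|P^+)\le60\gamma\Delta=1$.

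Let $E=\{\sum_kw_k\le K/4\}$. The Bretagnolle–Huber inequality states that $P^-(E^c)+P^+(E)\ge\frac12\exp(-\mathrm{KL}(P^-\|P^+))$. Markov's inequality gives $P^-(E^c)\le20\Delta/(\gamma K)$. In the market $+$, therefore,
$$\mathrm{Reg}_K\ge\frac{\gamma K}{20}P^+(E)\ge\frac{\gamma K}{40}\exp(-1)-\Delta\ge\frac K{7000\Delta}-\Delta.\qquad∎$$

Finally, the thresholds $(\frac1{10},\xi)$ are a valid log of the incumbent in both markets. So even a static dataset with thresholds can have the same law in both. Taking $\gamma=\frac12$ in the construction, any policy learned from that dataset alone is sub-optimal by at least $1/40$ in one of them.

## C Extending TAPS to ROI and Other Constraints

The tangent argument also applies to the TargetROAS problem of Mou et al. (2025), which adds an ROI constraint. Give each impression an outcome vector $(-p,v^1,\dots,v^{d-1})$ with nonnegative values $v^j$. Let $O_t$ be the set of total outcomes of subsets of the impressions in step $t$. Assume that $O_t$ lies in a known compact set $\mathcal Q$ of Euclidean diameter $\ell$.

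The objective is $\mathbb EU(s_T)$, where $s_t$ is the cumulative outcome. The utility $U$ is concave, coordinatewise nondecreasing and 1-Lipschitz. After scaling, this covers value minus hinge penalties on budget, ROI and cost-per-click constraints. Constraints are penalized here rather than enforced.

For $\lambda\in\mathbb R_+^d$, bidding $\sum_{j\ge1}\lambda^jv^j/\lambda^0$ yields an outcome $o_t$ that maximizes $\langle\lambda,\cdot\rangle$ on $O_t$. When $\lambda^0=0$, we bid to win everything. Critics are now functions of contexts and $s$, with $V_T=U$. Replay $i$ starts at $s^i_0=0$ and adds
$$o_t^i\in\operatorname*{arg\,max}\big\{V_t^i(s^i_{t-1}+o):o\in\mathcal Q,\ \langle\lambda_t,o\rangle\le\langle\lambda_t,o_t\rangle\big\}.$$

Choose the daily weights $q_i$ by exponential weights on the scores $U(s_T^i)$, and put $\bar s_t=\sum_iq_is_t^i$. The controller bids with $\lambda_t=(\bar s_{t-1}-s_{t-1})_+$. This is the approachability rule of Blackwell (1956). Agrawal and Devanur (2015) use related ideas for online allocation.

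**Theorem 7 (General Constraints).** *If one of the critics is the optimal value function for $U$, this algorithm has*
$$\mathrm{Reg}_K\le T\ell\sqrt{K\ln N/2}+K\ell\sqrt T.$$
*For $\ell=\kappa/T$, the bound is $\kappa\sqrt{K\ln N/2}+\kappa K/\sqrt T$.*

*Proof.* The replay maximizes over a set containing $O_t$, and the optimal value function satisfies $V_{t-1}^*(s)\le\mathbb E_{t-1}\max_{o\in O_t}V_t^*(s+o)$. Telescoping as in Appendix B.1 gives $\mathbb EU(s_T^i)\ge J^*$ for the optimal critic.

Let $\bar o_t=\sum_iq_io_t^i$. Since $\langle\lambda_t,\bar o_t-o_t\rangle\le0$,
$$\|\lambda_{t+1}\|^2\le\|\lambda_t+\bar o_t-o_t\|^2\le\|\lambda_t\|^2+\ell^2.$$
Thus $\|(\bar s_T-s_T)_+\|\le\ell\sqrt T$. By monotonicity, the Lipschitz property and concavity,
$$U(s_T)\ge U(\bar s_T)-\ell\sqrt T\ge\sum_iq_iU(s^i_T)-\ell\sqrt T.$$
Each day's scores lie in an interval of length $T\ell$. For such scores, tuned exponential weights has regret at most $T\ell\sqrt{K\ln N/2}$ against every fixed index (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Summing over the days and taking expectations proves the bound. ∎
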